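# Sharp Signal-to-Noise Thresholds for Private Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. (2025) study noisy gradient descent on a two-layer convolutional network (CNN) with activation $\max\{0,z\}^q$, $q>2$. They state $\min\{\mathrm{SNR}\cdot n\varepsilon,\ \mathrm{SNR}^q\cdot n\}\ge\widetilde\Omega(1)$ as a sufficient condition for learning the feature. For the same data and network, we prove thresholds that are tight up to logarithmic factors, under worst-case $\mu$-Gaussian differential privacy. (1) If gradients are clipped patch by patch, $\mathrm{SNR}\cdot n\mu\ge\widetilde\Omega(1)$ alone suffices. For odd $q$, no algorithm with the same privacy guarantee that outputs such a CNN does better. (2) Standard DP-SGD at width $m$ has the threshold $n\mu=\widetilde\Theta(\mathrm{SNR}^{-q}\min\{\sqrt m,\mathrm{SNR}^{-q}\})$. Below it, the test error is at least $1/2-o(1)$ for every choice of step sizes, clipping norms, batches and initialization scale. (3) Below that threshold, fitting the training set by memorizing noise becomes possible at $\mu=\widetilde\Theta(1)$, whatever the SNR.

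## 1 Introduction

The standard way to train a neural network with differential privacy (Dwork et al., 2006) is DP-SGD, which clips per-example gradients and adds Gaussian noise (Abadi et al., 2016). In practice its accuracy depends strongly on the quality of the input features (Tramèr and Boneh, 2021).

Ding et al. (2025) examine this dependence in the model of Cao et al. (2022). An input consists of a signal patch $yv$ and a Gaussian noise patch $\xi$, and $s=\mathrm{SNR}$ is the ratio of their norms. Their Theorem 1.1 says that, under further conditions, private training on $n$ samples captures the signal if $\min\{n\varepsilon s,ns^q\}\ge\widetilde\Omega(1)$. It captures the noise if $\min\{\varepsilon/s,1/(ns^q)\}\ge\widetilde\Omega(1)$.

Three gaps remain. First, the condition on $n\varepsilon s$ is not shown to be necessary. Second, gradients are not clipped, so privacy is claimed only for typical datasets. Third, the formal signal-learning theorem is narrower than the informal one. Up to logarithms, their Condition 4.5 requires an initialization scale with
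$$(n\varepsilon)^{-1/q}\|v\|^{-1}\lesssim\sigma_0\lesssim(n\varepsilon)^{-1-1/q}\|\xi\|^{-1},$$
and this interval is empty unless $s\gtrsim n\varepsilon$.

We address all three. Privacy is measured by the Gaussian DP parameter $\mu$, which can be read as $\varepsilon/\sqrt{\log(1/\delta)}$ when $\varepsilon\le\log(1/\delta)$.

**Theorem 1.1 (Informal).** *Let $s\le1$, let $n$ and the width $m$ be at least polylogarithmic, and let the dimension be $d\ge\widetilde\Omega(n^2\mu^2)$.*

- *If $n\mu s\ge\widetilde\Omega(1)$, noisy gradient descent with patch-wise clipping, run on polylogarithmically many filters, learns the signal and has small test loss. If $n\mu s\ll1$ and $q$ is odd, every $\mu$-GDP algorithm that outputs such a CNN has expected test error at least $1/4-o(1)$ for some signal direction.*
- *DP-SGD with the usual clipping can reach small test loss if $n\mu$ exceeds $s^{-q}\min\{\sqrt m,s^{-q}\}$ by a polylogarithmic factor. If $n\mu$ is below this value by such a factor, its expected test error is at least $1/2-o(1)$ however it is tuned.*

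**Corollary 1.2 (Informal).** *Below the second threshold, DP-SGD can drive the training loss close to zero if $\mu\ge\widetilde\Omega(1)$. If $\mu=O(1)$, its expected training error is at least a positive constant.*

Our contributions are as follows.

- **A weaker sufficient condition.** Patch-wise clipping removes the requirement $ns^q\gtrsim1$. At constant privacy, the learnable SNR falls from $n^{-1/q}$ to $n^{-1}$. Privacy holds for all datasets, the guarantees concern the last iterate, and the dimension requirement is $n^2\mu^2$ in place of $m^2n^4$.
- **Matching lower bounds.** One covers all tunings of DP-SGD and identifies the cost of width. The other covers all Gaussian-private learners of the CNN. The first also shows that the informal condition of Ding et al. does not by itself suffice for standard DP-SGD.
- **A two-sided condition for memorization,** in which the test error is at chance level.

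The proofs are in the appendices.

## 2 Related Work

**Feature learning theory.** The patch model follows Allen-Zhu and Li (2020) and Cao et al. (2022). The latter found the non-private threshold $ns^q=\widetilde\Theta(1)$ for gradient descent from small initialization, and Kou et al. (2023) treated ReLU. We use the signal-noise decomposition of Cao et al., in the form that Ding et al. gave for noisy updates.

**Private feature learning.** Shi et al. (2025) show that unclipped noisy gradient descent on a Huberized ReLU CNN can generalize where plain gradient descent does not, under conditions that include $s\gtrsim n^{-1/2}$. Xu and Chen (2026) give upper and lower bounds on the test loss of clipped DP-SGD for ReLU CNNs. They note that clipping attenuates weak features, and they suggest freezing neurons. Zhang et al. (2026) give upper bounds for ReLU CNNs on long-tailed data and argue that DP-SGD suppresses memorization. The last two works restrict the step size and assume that every example keeps a constant loss. To our knowledge, no earlier work gives matching SNR thresholds, or a lower bound over all tunings.

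**Techniques.** Clipping parts of a gradient separately is familiar for groups of parameters (He et al., 2022); we split by patch instead. A small clipping norm turns clipping into normalization, as in Bu et al. (2023). Our result for wide networks is a lazy-training argument (Chizat et al., 2019). The bound for arbitrary algorithms uses the group-privacy method of Hardt and Talwar (2010) and Bun and Steinke (2016). That privacy limits the generalization gap is well known (for example, Yeom et al., 2018).

## 3 Preliminaries

Norms are Euclidean or Frobenius unless marked otherwise, and $z_+=\max\{0,z\}$. The letters $K,c$ denote positive constants that depend only on $q$ and may change from line to line.

**Definition 3.1 (Data distribution).** Fix a nonzero $v\in\mathbb R^d$, and put $u=v/\|v\|$ and $H=I-uu^\top$. The label $y$ is uniform on $\{\pm1\}$. The input is $x=[x^{(1)},x^{(2)}]=[yv,\xi]$, with $\xi\sim\mathcal N(0,\sigma_\xi^2H)$ independent of $y$. We write
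$$\nu=\sigma_\xi\sqrt d,\qquad s=\|v\|/\nu,\qquad \bar s=\min\{s,1\},\qquad \nu_*=\max\{\nu,\|v\|\}.$$

**Learner model.** The weights $W$ are filters $w_{j,r}\in\mathbb R^d$ with $j\in\{\pm1\}$ and $r\in[m]$. Let $Wz=(\langle w_{j,r},z\rangle)_{j,r}\in\mathbb R^{2m}$, and define
$$\psi(X)=\frac1m\sum_{j,r}j\,(X_{j,r})_+^q,\qquad g(z)=\psi(Wz),\qquad f(W,x)=g(x^{(1)})+g(x^{(2)}).$$
Let $\ell(z)=\log(1+e^{-z})$. The training loss $\mathcal L_{\rm tr}$ averages $\ell(yf)$ over $n$ independent samples, and the test loss $\mathcal L_{\rm te}$ is its expectation on a fresh sample. The test error is $\mathrm{err}(W)=\mathbb P(yf(W,x)\le0)$.

**Differential privacy.** Let $\mathsf N$ be the standard normal distribution function.

**Definition 3.2 (Dong et al., 2022).** An algorithm $\mathcal A$ is $\mu$-GDP if, for all datasets $D,D'$ differing in one example and all events $S$,
$$\mathbb P(\mathcal A(D)\in S)\le\mathsf N\big(\mathsf N^{-1}(\mathbb P(\mathcal A(D')\in S))+\mu\big).$$

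We use three facts from that paper.

1. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of sensitivity $\Delta$ is $(\Delta/\sigma)$-GDP.
2. Under adaptive composition, the squares of the parameters add.
3. On datasets differing in at most $n$ examples, the outputs of a $\mu$-GDP algorithm have Rényi divergence of order $\alpha>1$ at most $\alpha(n\mu)^2/2$.

Also, $\mu$-GDP implies $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-DP (Bun and Steinke, 2016).

**Noisy gradient descent.** The gradient of example $i$ is $p_{i,1}+p_{i,2}$, where $p_{i,l}=\ell_i'\,y_i\nabla_Wg(x_i^{(l)})$ and $\ell_i'=\ell'(y_if(W,x_i))$. Let $\mathrm{clip}_C(p)=p\min\{1,C/\|p\|\}$. We consider two rules:

- *Example clipping*, as in DP-SGD: $\widetilde\nabla_i=\mathrm{clip}_{C_t}(p_{i,1}+p_{i,2})$.
- *Patch clipping*: $\widetilde\nabla_i=\mathrm{clip}_{C_t/2}(p_{i,1})+\mathrm{clip}_{C_t/2}(p_{i,2})$.

Neither rule needs to know which patch carries the signal. The entries of $W^{(0)}$ are independent $\mathcal N(0,\sigma_0^2)$ variables, and for $0\le t<T$,
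$$W^{(t+1)}=W^{(t)}-\eta_t\Big(\frac1{|B_t|}\sum_{i\in B_t}\widetilde\nabla_i+Z_t\Big),\qquad Z_t\sim\mathcal N(0,\sigma_{z,t}^2I).$$
Each filter receives its own noise, since a shared vector would leave differences between filter gradients unprotected.

A *run* is a choice, made in advance, of $T$, nonempty batches $B_t\subseteq[n]$, and positive $\sigma_0,\eta_t,C_t,\sigma_{z,t}$. It is *$\mu$-calibrated* if
$$\sum_{t:\,i\in B_t}\Big(\frac{2C_t}{|B_t|\sigma_{z,t}}\Big)^2\le\mu^2\qquad\text{for all }i\in[n].\tag{1}$$
Both rules give $\|\widetilde\nabla_i\|\le C_t$ on every input. By facts 1 and 2, a $\mu$-calibrated run is $\mu$-GDP.

## 4 Main Results

We treat the initialization and the privacy noise as one Gaussian matrix.

**Definition 4.1.** Let
$$G^{(t)}=W^{(0)}-\sum_{t'<t}\eta_{t'}Z_{t'},\qquad \tau_t^2=\sigma_0^2+\sum_{t'<t}\eta_{t'}^2\sigma_{z,t'}^2,\qquad R_t=\sum_{t'<t}\eta_{t'}C_{t'}.$$
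The entries of $G^{(t)}$ are independent $\mathcal N(0,\tau_t^2)$ variables, independent of the data. With $e_i=\xi_i/\|\xi_i\|$, put $a_{j,r}=j\langle w_{j,r},u\rangle$ and $b_{j,r,i}=\langle w_{j,r},e_i\rangle$, and define
$$U_i=\|v\|^q\big((jy_ia_{j,r})_+^{q-1}\big)_{j,r},\qquad V_i=\|\xi_i\|^q\big((b_{j,r,i})_+^{q-1}\big)_{j,r}.$$
We omit the time index when it is clear.

**Lemma 4.2.** *The iterates satisfy*
$$w_{j,r}^{(t)}=G^{(t)}_{j,r}+j\gamma^{(t)}_{j,r}u+\sum_{i=1}^njy_i\phi^{(t)}_{j,r,i}e_i,$$
*where $\gamma^{(0)}=0$, $\phi^{(0)}=0$, and*
$$\gamma^{(t+1)}=\gamma^{(t)}+\frac{\eta_t}{|B_t|}\sum_{i\in B_t}\lambda_iU_i,\qquad \phi_{\cdot,i}^{(t+1)}=\phi_{\cdot,i}^{(t)}+\frac{\eta_t}{|B_t|}\mathbf 1\{i\in B_t\}\lambda_i'V_i.$$
*Under example clipping,*
$$\lambda_i=\lambda_i'=\min\Big\{\tfrac qm|\ell_i'|,\ C_t(\|U_i\|^2+\|V_i\|^2)^{-1/2}\Big\}.$$
*Under patch clipping, $\lambda_i=\min\{\frac qm|\ell_i'|,\frac{C_t}{2\|U_i\|}\}$ and $\lambda_i'=\min\{\frac qm|\ell_i'|,\frac{C_t}{2\|V_i\|}\}$.*

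In particular, all coefficients are nonnegative and nondecreasing. Those of Ding et al. are $\Gamma_{j,r}=\|v\|\gamma_{j,r}$ and $|\Phi_{j,r,i}|=\|\xi_i\|\phi_{j,r,i}$.

**Lemma 4.3.** *Every $\mu$-calibrated run has $R_t\le n\mu\tau_t/2$ for all $t\le T$.*

The following condition is assumed everywhere except in Theorem 4.9.

**Condition 4.4.** Fix a target loss $\kappa\in(0,1/2]$ and a number $L\ge\max\{L_0,\log(mnd/\kappa)\}$, where $L_0$ is a large constant depending only on $q$. Suppose that
$$\min\{n,m\}\ge L^{2q},\qquad n\mu\ge1,\qquad d\ge L^{2q+2}(n\mu)^2,\qquad T\le e^L.$$

Below, $c_0>0$ is a small constant depending only on $q$.

### 4.1 Feature Signal Learning

We use constant $\eta,C,\sigma_z$ and one of two $\mu$-calibrated schedules.

- **Full batch**, when $\mu\le\sqrt m/L^q$: take $B_t=[n]$, any $T\in[3L,e^L]$, and $\sigma_z=2C\sqrt T/(n\mu)$.
- **One pass**, for any $\mu$: take $T=\lceil3L\rceil$ disjoint batches of size $B=\lfloor n/T\rfloor$, and $\sigma_z=2C/(B\mu)$.

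**Theorem 4.5.** *Let $k=1$ for patch clipping and $k=q$ for example clipping. Suppose that*
$$n\mu\,\bar s^{\,k}\ge L^{q+2}\sqrt m.$$
*Use either schedule, with*
$$\eta CT=\frac{L^q\sqrt m}{\|v\|},\qquad\sigma_0=\eta\sigma_z\sqrt T,\qquad C\le\frac{c_0\kappa^{2^q}\|v\|^q\sigma_0^{q-1}}{\sqrt m}.$$
*Then, with probability at least $1-1/d$:*

- *$\max_r\Gamma^{(T)}_{j,r}\ge2$ for both $j$. With full batches, also $|\Phi^{(t)}_{j,r,i}|\le3\sigma_0\nu$ for all $j,r,i,t$.*
- *$\mathcal L_{\rm tr}(W^{(T)})\le\kappa$ and $\mathcal L_{\rm te}(W^{(T)})\le\kappa$.*
- *$\mathrm{err}(W^{(T)})\le4m\exp\big(-(n\mu s)^2/(L^{2q+2}m)\big)$.*

The value of $\sigma_0$ does not depend on $C$, so these choices are consistent. To use full batches with a larger budget, lower $\mu$ to $\sqrt m/L^q$. This adds the requirement $n\bar s^{\,k}\ge\widetilde\Omega(1)$, which for $k=q$ is the non-private condition of Cao et al.

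The factor $\sqrt m$ disappears if few filters are trained. A network of width $m_0=\lceil L^{2q}\rceil$ becomes one of width $m$ when we multiply its filters by $(m/m_0)^{1/q}$ and append zero filters. Hence, at every admissible width, patch clipping succeeds as soon as
$$n\mu\bar s\ge2L^{2q+2}.\tag{2}$$

A very wide network can also generalize by moving all its filters slightly.

**Theorem 4.6.** *Take one full-batch step with example clipping and*
$$\sigma_0=\frac{m^{1/(2q)}}{L\nu_*},\qquad C\le\frac{c_0\nu^q\sigma_0^{q-1}}{\sqrt m},\qquad\sigma_z=\frac{2C}{n\mu},\qquad\eta=\frac{\sigma_0}{\sigma_z}.$$
*If $n\mu\bar s^{\,2q}\ge L^{2q}$, then with probability at least $1-1/d$ the training and test losses of $W^{(1)}$ are at most $\kappa$.*

For $s\ge1$, which includes the range $s\gtrsim n\varepsilon$ of the formal theorem of Ding et al., this needs only $n\mu\ge\widetilde\Omega(1)$.

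### 4.2 Limits of Signal Learning

While the filters look Gaussian, the signal patch supplies only about an $s^q$ fraction of an example's gradient norm. Example clipping preserves this fraction, and Lemma 4.3 limits how far the weights can travel relative to the noise. This gives the following bound.

**Theorem 4.7.** *Suppose $n\mu s^q\le\sqrt m/L^q$. Every $\mu$-calibrated run with example clipping satisfies*
$$\mathbb E\Big(\tfrac12-\mathrm{err}(W^{(T)})\Big)_+\le L^q\Big(s^q+n\mu s^{2q}+\frac{n\mu}{\sqrt d}\Big).$$

**Corollary 4.8 (Threshold of DP-SGD).** *Let $n_*=\bar s^{-q}\min\{\sqrt m,\bar s^{-q}\}$, and consider $\mu$-calibrated runs with example clipping.*

- *If $n\mu\ge L^{2q}n_*$, some run has training and test loss at most $\kappa$ with probability at least $1-1/d$.*
- *If $n\mu\le L^{-2q-2}n_*$, every run has $\mathbb E\,\mathrm{err}(W^{(T)})\ge1/2-3/L$.*

For example, take $q=3$, $s=n^{-1/4}$, $m=n$, $d=n^7$ and $\mu=1$. Both $n\mu s$ and $ns^q$ grow polynomially. Yet $n_*=n^{5/4}$, so DP-SGD performs at chance, while patch clipping succeeds by Theorem 4.5. This does not contradict the formal theorem of Ding et al., which excludes these parameters.

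The proof of Theorem 4.7 uses calibration only through Lemma 4.3. It therefore applies whenever $\sum_t(2C_t/\sigma_{z,t})^2\le(n\mu)^2$. This includes randomly sampled batches at the noise level $\sigma_z\asymp C\sqrt{T\log(1/\delta)}/(n\varepsilon)$ of Abadi et al. Note also that an unclipped trajectory equals the clipped one as long as its gradients respect the bound used to calibrate the noise.

The next result shows that (2) is optimal.

**Theorem 4.9.** *Fix $\|v\|$ and $\sigma_\xi$, and draw $u$ uniformly from the sphere. Let $W$ be the output of any $\mu$-GDP algorithm, at any width $m$.*

*(a) For every $q$, with the convention $0/0=0$,*
$$\mathbb E\max_{j,r}\frac{|\langle w_{j,r},v\rangle|}{\sigma_\xi\|w_{j,r}\|}\le Ks\big(n\mu+\sqrt{\log(2m)}\big).$$

*(b) If $q$ is an odd integer, then*
$$\mathbb E\,\mathrm{err}(W)\ge\tfrac14-K(1+n\mu)\big(s+d^{-1/2}\big).$$

Part (a) compares each filter's response to the signal with the scale of its response to fresh noise. Part (b) includes $q=3$, the value in the synthetic experiments of Ding et al.

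### 4.3 Data Noise Memorization

**Theorem 4.10.** *Suppose $n\mu\le L^{-2q-2}n_*$, so that every $\mu$-calibrated run with example clipping has expected test error at least $1/2-3/L$.*

*(a) Let $\mu\ge L^{2q}$. With probability at least $1-1/d$, the run in Theorem 4.6 has $y_ig(\xi_i)\ge2L$ for all $i\in[n]$, and training loss at most $\kappa$.*

*(b) Every $\mu$-calibrated run with example clipping misclassifies, in expectation, at least a fraction $\mathsf N(-\mu-10/L)$ of the training set. For $\mu\le1$ this fraction exceeds $0.15$.*

Thus, when a weak signal meets a strong privacy guarantee, DP-SGD learns neither the signal nor the noise.

## 5 Conclusion

With per-example clipping, the degree of the activation appears in the exponent of the private sample complexity, and width costs up to a further factor $\sqrt m$. Patch clipping reduces the exponent from $q$ to $1$, which is optimal for odd $q$.

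Our logarithmic factors are not optimized, and the successful runs are tuned using $\|v\|$ and $\nu$. Theorem 4.9 concerns Gaussian DP and learners that output the CNN; we make no such claim for general $(\varepsilon,\delta)$-DP algorithms. We leave open part (b) of that theorem for other $q$, and the threshold of purely full-batch training when $\mu\gg\sqrt m$.

## Appendix A: Support Lemmas

Put $J=L^{(q-1)/2}$. Since $L\ge L_0$, any fixed positive power of $L$ exceeds the constants that occur. Index $i=0$ denotes an independent test example. It belongs to no batch, so $\phi_{\cdot,0}=0$.

**Lemma A.1.** *There is an event $\mathcal E$ of probability at least $1-e^{-10L}$ on which the following hold for all $t\le T$, all $j,r$, all distinct $i,i'\in\{0,\dots,n\}$, and all $z\in\{u,-u,e_0,\dots,e_n\}$.*

- **(E1)** *$\nu/2\le\|\xi_i\|\le2\nu$, $\ |\langle e_i,e_{i'}\rangle|\le7\sqrt{L/d}$, and $\|G^{(t)}_{j,r}\|\le2\tau_t\sqrt d$.*
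- **(E2)** *$\|G^{(t)}z\|_\infty\le6\sqrt L\,\tau_t$.*
- **(E3)** *At least $m/20$ indices $r$ satisfy both $\langle G^{(0)}_{j,r},z\rangle\ge\sigma_0/2$ and $\langle G^{(t)}_{j,r},z\rangle\ge\tau_t/2$.*
- **(E4)** *$|\psi(G^{(t)}z)|\le KL^{(q+1)/2}\tau_t^q/\sqrt m$.*
- **(E5)** *In every batch of size at least $L^2$, each label has frequency at least $1/4$.*

*Proof.* There are at most $Ke^{2L}$ assertions, so it suffices that each fails with probability at most $Ke^{-13L}$.

For (E1), use chi-square tails and $\mathbb P(|\langle e_i,e_{i'}\rangle|\ge x)\le2e^{-(d-1)x^2/2}$. For (E5), use Hoeffding's inequality. For the rest, condition on the data, so that $X=G^{(t)}z/\tau_t$ is standard Gaussian. Then (E2) fails with probability at most $4me^{-18L}$.

For (E3), the variables $\langle G^{(0)}_{j,r},z\rangle$ and $\langle G^{(t)}_{j,r}-G^{(0)}_{j,r},z\rangle$ are independent. With probability at least $0.3^2$, each is at least half its standard deviation, and then their sum is at least $\tau_t/2$. By Hoeffding's inequality, (E3) fails with probability at most $e^{-cm}$.

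For (E4), the terms $(X_{1,r})_+^q-(X_{-1,r})_+^q$ are independent and symmetric. Except with probability $4me^{-18L}$, their absolute values are all at most $(6\sqrt L)^q$. Condition on the absolute values and apply Hoeffding's inequality to the signs. ∎

Call an outcome of the training data and the algorithm's randomness *typical* if, given it, $\mathcal E$ fails with probability at most $e^{-9L}$. By Markov's inequality, the outcome is typical with probability at least $1-e^{-L}\ge1-1/d$. A typical outcome satisfies every consequence of $\mathcal E$ that does not involve the test example.

By the mean value theorem and Cauchy–Schwarz,
$$|\psi(X)-\psi(X')|\le\frac{KJ\tau^{q-1}}{\sqrt m}\|X-X'\|\qquad\text{if }\|X\|_\infty,\|X'\|_\infty\le7\sqrt L\,\tau.\tag{3}$$

**Lemma A.2.** *If $X$ is standard Gaussian in $\mathbb R^{2m}$, then $\mathbb P(\sqrt m|\psi(X)|\le\alpha)\le K\alpha+e^{-cm}$ for all $\alpha>0$.*

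*Proof.* We may assume that $\alpha$ is below a small constant. Write $m\psi(X)=Q^{q/2}\Theta-Y$, where $Q=\|X_{1,\cdot}\|^2$, the factor $\Theta\ge0$ depends only on the direction of $X_{1,\cdot}$, and $Y=\sum_r(X_{-1,r})_+^q$. These three variables are independent.

By Hoeffding's inequality, $Y\ge2^{-q}m/20$ except with probability $e^{-cm}$. Condition on such a $Y$ and on $\Theta$. The inequality $|Q^{q/2}\Theta-Y|\le\alpha\sqrt m$ forces $\Theta>0$ and confines $\log Q$ to an interval of length $K\alpha/\sqrt m$. The density of $\log Q$ is at most $(m/2)^{m/2}e^{-m/2}/\Gamma(m/2)$, which is at most $\sqrt m$ by Stirling's bound. ∎

## Appendix B: Decomposition

**Proof of Lemma 4.2.** The $(j,r)$ block of $-p_{i,1}$ is $\frac qm|\ell_i'|(U_i)_{j,r}\,ju$. That of $-p_{i,2}$ is $\frac qm|\ell_i'|(V_i)_{j,r}\,jy_ie_i$. Since $u\perp e_i$, the two gradients are orthogonal, with norms $\frac qm|\ell_i'|\|U_i\|$ and $\frac qm|\ell_i'|\|V_i\|$. Apply the clipping rule and sum the updates. ∎

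**Proof of Lemma 4.3.** Summing (1) over $i$ and using $|B_t|\le n$ gives $\sum_t(2C_t/\sigma_{z,t})^2\le(n\mu)^2$. Now apply Cauchy–Schwarz to $R_t=\sum_{t'<t}(\eta_{t'}\sigma_{z,t'})(C_{t'}/\sigma_{z,t'})$. ∎

Let $\zeta_{j,r}=j\langle G_{j,r},u\rangle$. Lemma 4.2 gives, for $0\le i\le n$,
$$a_{j,r}=\zeta_{j,r}+\gamma_{j,r},\qquad b_{j,r,i}=\langle G_{j,r},e_i\rangle+jy_i\phi_{j,r,i}+\chi_{j,r,i},\tag{4}$$
where $\chi_{j,r,i}=\sum_{i'\ne i}jy_{i'}\phi_{j,r,i'}\langle e_{i'},e_i\rangle$. Since $\lambda_i'\|V_i\|\le C_t$, we have $\sum_i\|\phi^{(t)}_{\cdot,i}\|\le R_t$. So on $\mathcal E$, by (E1) and Lemma 4.3,
$$\|\chi^{(t)}_{\cdot,i}\|\le4n\mu\sqrt{L/d}\;\tau_t\le\tau_t/4.\tag{5}$$

The margin of example $i$ is $y_if(W,x_i)=S_{y_i}+y_ig(\xi_i)$, where
$$\begin{aligned}S_j=jg(jv)&=\frac{\|v\|^q}m\sum_r\big[(a_{j,r})_+^q-(-a_{-j,r})_+^q\big],\\ y_ig(\xi_i)&=\frac{\|\xi_i\|^q}m\sum_r\big[(b_{y_i,r,i})_+^q-(b_{-y_i,r,i})_+^q\big].\end{aligned}\tag{6}$$
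With $G$ and $\chi$ held fixed, the first expression is nondecreasing in each coordinate of $\gamma$. The second is nondecreasing in each coordinate of $\phi_{\cdot,i}$.

**Lemma B.1.** *On $\mathcal E$, a $\mu$-calibrated run satisfies, for all $t\le T$ and $i\in[n]$,*
$$\|V_i^{(t)}\|\ge c\,\nu^q\sqrt m\,\tau_t^{q-1}.\tag{7}$$
*Moreover:*

*(a) Under example clipping with $n\mu s^q\le\sqrt m/L^q$, we have $\|\gamma^{(t)}\|_\infty\le KJn\mu s^q\tau_t/\sqrt m\le\tau_t$.*

*(b) Under either rule, with full batches and $\mu\le\sqrt m/L^q$, we have $\|\phi^{(t)}\|_\infty\le\tau_t$.*

*Proof.* For $j=y_i$, the term $jy_i\phi_{j,r,i}$ in (4) is nonnegative. By (E3) and (5), at least $m/20$ indices $r$ therefore have $b_{y_i,r,i}\ge\tau_t/4$. This proves (7).

(a) We use induction on $t$. Suppose $\|\gamma^{(t')}\|_\infty\le\tau_{t'}$ for all $t'<t$. At each such time, $|a_{j,r}|\le7\sqrt L\tau_{t'}$ by (E2). Hence
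$$\lambda_i\|U_i\|_\infty\le C_{t'}\frac{\|U_i\|_\infty}{\|V_i\|}\le\frac{KJs^qC_{t'}}{\sqrt m}.$$
Summing the updates gives $\|\gamma^{(t)}\|_\infty\le KJs^qR_t/\sqrt m$. Lemma 4.3 and $KJ\le L^q$ complete the step.

(b) Suppose the bound holds for all $t'<t$. Then $|b_{j,r,i}^{(t')}|\le7\sqrt L\tau_{t'}$, so (7) gives $\lambda_i'\|V_i\|_\infty\le KJC_{t'}/\sqrt m$. Summing,
$$\|\phi^{(t)}\|_\infty\le\frac{KJR_t}{n\sqrt m}\le\frac{KJ\mu\tau_t}{\sqrt m}\le\tau_t.\qquad∎$$

**Lemma B.2.** *Fix a typical outcome of a $\mu$-calibrated run, and consider time $T$. Each $\langle w_{j,r},\xi_0\rangle$ is a centered Gaussian with standard deviation at most $3\nu\tau_T$. Let $\pi=\mathbb P(|g(\xi_0)|>1)$. If $\min_jS_j\ge1+\log(2/\kappa)$, then*
$$\mathrm{err}\le\pi,\qquad\mathcal L_{\rm te}\le\kappa/2+K(\nu\tau_T)^q\sqrt\pi.$$

*Proof.* The first claim follows from $\|w_{j,r}\|\le2\tau_T\sqrt d+R_T\le3\tau_T\sqrt d$. It implies $\|g(\xi_0)\|_{L^2}\le K(\nu\tau_T)^q$.

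If $|g(\xi_0)|\le1$, the margin is at least $\log(2/\kappa)$. The prediction is then correct and the loss is at most $\kappa/2$. Otherwise the loss is at most $\kappa/2+|g(\xi_0)|$, because $\ell$ is 1-Lipschitz. Apply Cauchy–Schwarz. ∎

## Appendix C: Signal Learning

In C.1 and C.2 we prove Theorem 4.5 for a typical outcome.

Put $\theta=\bar s^{\,k}$ and $\Lambda=R_T/\sigma_0=C\sqrt T/\sigma_z$. Full batches give $\Lambda=n\mu/2$, and one pass gives $\Lambda=B\mu\sqrt T/2$. In both cases $\Lambda\ge n\mu/(8\sqrt L)$. Therefore
$$\|v\|\sigma_0=\frac{L^q\sqrt m}{\Lambda}\le\frac{8L^{q+1/2}\sqrt m}{n\mu}\le\frac\theta L,\qquad\nu_*\sigma_0=\frac{\|v\|\sigma_0}{\bar s}\le\frac1L.\tag{8}$$
Also $\sigma_0\le\tau_t\le\sqrt2\sigma_0$. Let $\beta=10\sqrt L\sigma_0$, so that $2\nu_*\beta\le1$ and $|\zeta_{j,r}^{(t)}|\le\beta$.

For $i\in B_t$ we have $\|\phi^{(t)}_{\cdot,i}\|_\infty\le\tau_t$. With full batches this is Lemma B.1(b), which also gives the stated bound on $\Phi$. With one pass, $\phi^{(t)}_{\cdot,i}=0$ because example $i$ has not yet been used. By (4), (5) and (E2), $|b^{(t)}_{j,r,i}|\le\beta$, and so
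$$|g(\xi_i)|\le1,\qquad\|V_i\|\le K\nu^q\sqrt m\,\beta^{q-1}\qquad(i\in B_t).\tag{9}$$

### C.1 Growth of the Signal

For $x\in\mathbb R^m$ let $|x|_p=(\frac1m\sum_r|x_r|^p)^{1/p}$, which is nondecreasing in $p$. Fix $j$ and define
$$\hat\gamma_r=\gamma_{j,r}^{(t)}+\beta,\qquad A_t=|\hat\gamma|_q,\qquad P_t=|(a^{(t)}_{j,\cdot})_+|_{2q-2}.$$
The sequence $A_t$ is nondecreasing, with $A_0=\beta$. By (4),
$$(a_{j,r})_+\le\hat\gamma_r\le(a_{j,r})_++2\beta,\qquad(-a_{-j,r})_+\le\beta.$$
Property (E3) with $z=ju$ gives $P_t\ge c\sigma_0$. Since $q\le2q-2$, we get $A_t\le P_t+2\beta\le K\sqrt LP_t$. Together with (6), these facts yield
$$\beta^{q-1}\le A_t^{q-1}\le KJP_t^{q-1},\qquad(\|v\|A_t-1)_+^q-1\le S_j\le(\|v\|A_t)^q.\tag{10}$$

**Lemma C.1.** *Let $M=3+(\log(2/\kappa))^{1/q}$. Then $\|v\|A_T\ge M$.*

*Proof.* Suppose not. Then $\|v\|A_t<M$ for all $t\le T$.

*Clipping is active.* Take $i\in B_t$ with $y_i=j$. By (9) and (10), its margin is at most $M^q+1$, so $|\ell_i'|\ge c\kappa^{2^q}$. Also
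$$\|v\|^q\sqrt m\,P_t^{q-1}\le\|U_i\|\le\|v\|^q\sqrt m\,(P_t^{q-1}+\beta^{q-1})\le KJ\|v\|^q\sqrt m\,P_t^{q-1}.$$
Thus $\frac qm|\ell_i'|\|U_i\|\ge C$ if $c_0$ is small enough.

*One step.* It follows that $\lambda_i=C/(2\|U_i\|)$ under patch clipping, and $\lambda_i\ge\frac C2\min\{\|U_i\|^{-1},\|V_i\|^{-1}\}$ under example clipping. By (9) and (10),
$$\frac{\|v\|^qP_t^{q-1}}{\|U_i\|}\ge\frac c{J\sqrt m},\qquad\frac{\|v\|^qP_t^{q-1}}{\|V_i\|}\ge\frac{c\,s^q}{J\sqrt m}\Big(\frac{A_t}\beta\Big)^{q-1}.$$
Let $\lambda$ be the least of these $\lambda_i$. As $A_t\ge\beta$, both rules give
$$\lambda\|v\|^qP_t^{q-1}\ge\frac{cC}{J\sqrt m}\min\Big\{1,\frac{\theta A_t}\beta\Big\}.\tag{11}$$
By (E5) and Lemma 4.2, $\gamma^{(t+1)}_{j,r}-\gamma^{(t)}_{j,r}\ge\frac\eta4\lambda\|v\|^q(a_{j,r})_+^{q-1}$. Convexity of $|\cdot|_q$ and $\hat\gamma_r\ge(a_{j,r})_+$ give
$$A_{t+1}-A_t\ge\frac1{mA_t^{q-1}}\sum_r\hat\gamma_r^{\,q-1}\big(\gamma^{(t+1)}_{j,r}-\gamma^{(t)}_{j,r}\big)\ge\frac{\eta\lambda\|v\|^qP_t^{2q-2}}{4A_t^{q-1}}.$$
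Insert (10), (11), $J^2=L^{q-1}$ and the value of $\eta C$. For $x_t=A_t/\beta$ and a constant $c_1=c_1(q)>0$, we obtain
$$x_{t+1}\ge x_t+\frac\Xi T\min\{1,\theta x_t\},\qquad x_0=1,\qquad\Xi=\frac{c_1L}{\|v\|\beta}.$$

*First stage.* By (8), $\Xi\theta\ge cL^{3/2}\ge3L$. While $x_t<1/\theta$, each step multiplies $x_t$ by at least $1+\Xi\theta/T$. Moreover,
$$(1+\Xi\theta/T)^{\lfloor T/2\rfloor}\ge2^{\min\{T,\Xi\theta\}/3}\ge2^L\ge\sqrt d\ge n\mu\ge1/\theta.$$
So $x_t\ge1/\theta$ for all $t\ge\lfloor T/2\rfloor$.

*Second stage.* Each remaining step adds at least $\Xi/T$, so $x_T\ge\Xi/2$. Then $\|v\|A_T\ge c_1L/2>3+\sqrt L\ge M$, a contradiction. ∎

### C.2 Training and Test Loss

Lemma C.1 gives $\max_r\Gamma^{(T)}_{j,r}\ge\|v\|(A_T-\beta)\ge2$. By (10), it also gives $S_j\ge1+\log(2/\kappa)$ for both $j$ at time $T$.

For every $i\in[n]$, (4) and (5) give $b^{(T)}_{-y_i,r,i}\le\beta$, because $\phi$ enters with a negative sign. Hence $y_ig(\xi_i)\ge-1$ by (6), and $\mathcal L_{\rm tr}\le\kappa/2$.

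For the test example, $|g(\xi_0)|\le\max_{j,r}|\langle w_{j,r},\xi_0\rangle|^q$. Lemma B.2 and a union bound give
$$\mathrm{err}\le\pi\le4m\exp\Big(-\frac1{50\nu^2\sigma_0^2}\Big).$$
By (8), $\nu\sigma_0\le8L^{q+1/2}\sqrt m/(n\mu s)$, which yields the stated error bound. Also $\nu\sigma_0\le1/L$, so $\pi\le4me^{-L^2/50}$, and Lemma B.2 gives $\mathcal L_{\rm te}\le\kappa$. This proves Theorem 4.5. ∎

### C.3 Proof of Theorem 4.6

Work on $\mathcal E$. We have $(\nu_*\sigma_0)^q=\sqrt m/L^q$, $\ \tau_1=\sqrt2\sigma_0$ and $\eta C=n\mu\sigma_0/2$.

First evaluate (6) at $t\in\{0,1\}$ with $\gamma$ and $\phi_{\cdot,i}$ replaced by zero and $\chi$ unchanged. By (E4), the Gaussian part contributes at most $KL^{(1-q)/2}\le1/4$ in absolute value. By (3) and (5), including $\chi$ changes the value by at most $KJ/L^q\le1/4$. So these baseline values are at most $1/2$ in absolute value. By monotonicity in (6), at time $1$,
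$$S_j\ge-\tfrac12,\qquad y_ig(\xi_i)\ge-\tfrac12\quad(i\in[n]),\qquad|g(\xi_0)|\le\tfrac12.\tag{12}$$

At time $0$ the baseline values are the true ones, so $|\ell_i'|\ge1/4$. By (7) and the bound on $C$, every example is clipped. Then (E1) and (E2) give
$$\lambda_i\ge\frac{cC}{J\nu_*^q\sqrt m\,\sigma_0^{q-1}}.\tag{13}$$

Consider the $m/20$ indices $r$ given by (E3) for $z=ju$ and $t=1$. They have $\zeta^{(0)}_{j,r},\zeta^{(1)}_{j,r}\ge\sigma_0/2$. By (E5) and (13), they also have $\gamma^{(1)}_{j,r}\ge cn\mu\bar s^{\,q}\sigma_0/(J\sqrt m)$. Use $(\zeta+\gamma)^q-\zeta^q\ge q\zeta^{q-1}\gamma$ on these coordinates and monotonicity on the others:
$$S_j\ge-\frac12+\frac{c(\|v\|\sigma_0)^qn\mu\bar s^{\,q}}{J\sqrt m}=-\frac12+\frac{c\,n\mu\bar s^{\,2q}}{JL^q}\ge2L.$$
Only this last inequality uses the hypothesis $n\mu\bar s^{\,2q}\ge L^{2q}$. With (12), it gives $\mathcal L_{\rm tr}\le\kappa$.

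For a typical outcome, (12) gives $\pi\le e^{-9L}$. By Lemma B.2, $\mathcal L_{\rm te}\le\kappa/2+K\sqrt m\,e^{-4L}\le\kappa$. ∎

## Appendix D: Limits of Signal Learning

### D.1 Proof of Theorem 4.7

Write $\tau=\tau_T$ and $S=\max_j|S_j|$, and let $\omega=s^q+n\mu s^{2q}+n\mu/\sqrt d$. If $|g(\xi_0)|>S$, the prediction is the sign of $g(\xi_0)$ for both values of $y_0$, so one of them is misclassified. Therefore
$$\mathbb E\big(\tfrac12-\mathrm{err}\big)_+\le\tfrac12\,\mathbb P(|g(\xi_0)|\le S),$$
where the probability is over all the randomness.

On $\mathcal E$, Lemma B.1(a) gives $\|\gamma\|_\infty\le\tau$ and $\|\gamma\|\le KJn\mu s^q\tau$. By (E4) and (3),
$$S\le\frac{K\|v\|^q\tau^q}{\sqrt m}\Big(L^{(q+1)/2}+L^{q-1}n\mu s^q\Big).$$
The vector $X=G^{(T)}e_0/\tau$ is standard Gaussian. On $\mathcal E$, (3) and (5) give
$$\Big|\frac{g(\xi_0)}{\|\xi_0\|^q\tau^q}-\psi(X)\Big|\le\frac{KL^{q/2}n\mu}{\sqrt{md}}.$$
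Hence $\mathcal E$ and $|g(\xi_0)|\le S$ together imply $\sqrt m|\psi(X)|\le KL^{q-1/2}\omega$. By Lemma A.2,
$$\mathbb P(|g(\xi_0)|\le S)\le KL^{q-1/2}\omega+e^{-cm}+e^{-10L}\le L^q\omega,$$
where the last step uses $\omega\ge d^{-1/2}\ge e^{-L/2}$. ∎

### D.2 Proof of Corollary 4.8

For the first claim, apply Theorem 4.5 with one pass if $\sqrt m\le\bar s^{-q}$, and Theorem 4.6 otherwise.

For the second, the hypothesis gives $\bar s^{\,2q}\le n\mu\bar s^{\,2q}\le L^{-2q-2}$, so $s=\bar s<1$. It also gives $n\mu s^q\le\sqrt m/L^q$. Each of the three terms of $\omega$ is at most $L^{-q-1}$, and Theorem 4.7 gives the claim. ∎

### D.3 Proof of Theorem 4.9

Let $x\sim\mathcal N(0,I_d)$, and let $p$ be a nonzero polynomial of degree at most $l$. We use two published inequalities.

- *Hypercontractivity* (Janson, 1997, Chapter 5): $\|p(x)\|_{L^\rho}\le(\rho-1)^{l/2}\|p(x)\|_{L^2}$ for $\rho\ge2$.
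- *Anti-concentration* (Carbery and Wright, 2001): $\mathbb P(|p(x)|\le\alpha\|p(x)\|_{L^2})\le K'l\,\alpha^{1/l}$ for $\alpha\ge0$, with $K'$ an absolute constant.

The norm and direction of $x$ are independent, and $(\mathbb E\|x\|^{l\rho})^{1/\rho}\ge d^{l/2}$. So for $p$ homogeneous of degree $l\ge1$ and $u$ uniform on the sphere,
$$\|p(u)\|_{L^\rho}\le(\rho/d)^{l/2}\|p(x)\|_{L^2}.\tag{14}$$

*Change of measure.* Let $\mathbb P$ be the law of $(u,D,W)$, where $D$ is the training set. Let $\mathbb Q$ be the law when $W$ is instead computed from one fixed dataset. Under $\mathbb Q$, $W$ is independent of $u$. Apply fact 3 of Section 3 conditionally on $(u,D)$, at order $\rho/(\rho-1)$. This gives
$$\Big\|\frac{d\mathbb P}{d\mathbb Q}\Big\|_{L^{\rho/(\rho-1)}(\mathbb Q)}\le\exp\Big(\frac{(n\mu)^2}{2(\rho-1)}\Big).$$
By Hölder's inequality, for every $F\ge0$ and $\rho\ge2+(n\mu)^2$,
$$\mathbb E_{\mathbb P}F\le2\|F\|_{L^\rho(\mathbb Q)}.\tag{15}$$

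*Part (a).* Take $\rho=2+(n\mu)^2+\log(2m)$ and $F=\max_{j,r}|\langle w_{j,r},u\rangle|/\|w_{j,r}\|$. By (14) and (15),
$$\mathbb E_{\mathbb P}F\le2(2m)^{1/\rho}\sqrt{\rho/d}\le2e\sqrt{\rho/d}.$$
Multiply by $\|v\|/\sigma_\xi=s\sqrt d$.

*Part (b).* Since $q$ is odd,
$$h(z)=g(z)-g(-z)=\frac1m\sum_{j,r}j\langle w_{j,r},z\rangle^q$$
is an odd homogeneous polynomial. By the symmetry of $\xi$,
$$\mathrm{err}=\tfrac12\mathbb P\big(g(v)+g(\xi)\le0\big)+\tfrac12\mathbb P\big(g(-v)+g(-\xi)\ge0\big).$$
If $h(v)+h(\xi)\le0$, at least one of these two events occurs. As $h(\xi)$ is symmetric,
$$\mathrm{err}\ge\tfrac14\,\mathbb P\big(|h(\xi)|\ge|h(v)|\big).\tag{16}$$

Put $\bar h=h/\|h(x)\|_{L^2}$, or $\bar h=0$ if $h\equiv0$. Define
$$\Sigma=\mathbb E_x\nabla\bar h(x)\nabla\bar h(x)^\top,\qquad F_1=|\bar h(u)|,\qquad F_2=u^\top\Sigma u.$$
Both $\bar h$ and $\Sigma$ depend only on $W$. The Hermite expansion of $\bar h$ gives $\operatorname{tr}\Sigma\le q$.

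For univariate polynomials $p$ of degree at most $q$ and $t\sim\mathcal N(0,1)$, equivalence of norms gives $\|p(t)-p(0)\|_{L^2}\le K_1\|p'(t)\|_{L^2}$ with $K_1=K_1(q)$. Apply this to $p(t)=\bar h(Hx+tu)$, conditionally on $Hx$:
$$\|\bar h(x)-\bar h(Hx)\|_{L^2}\le K_1\sqrt{F_2}.$$
Suppose $h\not\equiv0$ and $K_1\sqrt{F_2}\le1/2$. Then $\|\bar h(Hx)\|_{L^2}\ge1/2$. Since $\xi$ has the law of $\sigma_\xi Hx$, anti-concentration gives
$$\mathbb P\big(|h(\xi)|<|h(v)|\big)=\mathbb P\big(|\bar h(Hx)|<(s\sqrt d)^qF_1\big)\le Ks\sqrt d\,F_1^{1/q}.$$
With (16), this yields
$$\mathrm{err}\ge\tfrac14-K\big(s\sqrt d\,F_1^{1/q}+\sqrt{F_2}\big).\tag{17}$$
If $h\equiv0$, (17) follows directly from (16). If $K_1\sqrt{F_2}>1/2$, its right side is negative for large $K$. So (17) always holds.

Take $\rho=2+(n\mu)^2$, and note that $\|x^\top\Sigma x\|_{L^2}\le\sqrt3\operatorname{tr}\Sigma$. By (14) and (15),
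$$\mathbb E_{\mathbb P}F_1\le2(\rho/d)^{q/2},\qquad\mathbb E_{\mathbb P}F_2\le K\rho/d.$$
Taking expectations in (17) and using Jensen's inequality gives $\mathbb E\,\mathrm{err}\ge\frac14-K\sqrt\rho\,(s+d^{-1/2})$. ∎

## Appendix E: Noise Memorization

**Proof of Theorem 4.10.** (a) As shown in D.2, the hypothesis implies $s<1$, so $\nu_*=\nu$. Work on $\mathcal E$, where (12) and (13) hold.

Fix $i\in[n]$, and consider the $m/20$ indices $r$ given by (E3) for $j=y_i$, $z=e_i$ and $t=1$. By (13), they have $\phi^{(1)}_{y_i,r,i}\ge c\mu\sigma_0/(J\sqrt m)$. By (5), they have $\langle G^{(1)}_{y_i,r},e_i\rangle+\chi^{(1)}_{y_i,r,i}\ge\sigma_0/4$. Compare with the baseline of C.3, using convexity on these coordinates and monotonicity on the others:
$$y_ig(\xi_i)\ge-\frac12+\frac{c(\nu\sigma_0)^q\mu}{J\sqrt m}=-\frac12+\frac{c\mu}{JL^q}\ge2L.$$
Since $S_{y_i}\ge-1/2$, every training margin is at least $L$. Hence $\mathcal L_{\rm tr}\le\kappa$.

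(b) Let $\varphi(p)=\mathsf N(\mathsf N^{-1}(p)-\mu)$. Its derivative is $\exp(\mu\mathsf N^{-1}(p)-\mu^2/2)$, so it is increasing and convex.

Form $D'$ from the training set $D$ by replacing example $i$ with an independent one. Given $D$ and $D'$, let $p$ and $p'$ be the probabilities that the networks trained on them misclassify $(x_i,y_i)$. Definition 3.2 gives $p\ge\varphi(p')$. Since $(x_i,y_i)$ is independent of $D'$, Corollary 4.8 gives $\mathbb Ep'=\mathbb E\,\mathrm{err}\ge1/2-3/L$. By Jensen's inequality,
$$\mathbb Ep\ge\varphi(1/2-3/L)\ge\mathsf N(-\mu-10/L).$$
Averaging over $i$ completes the proof. ∎
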